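\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hQ}{\hat{Q}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{The maximum principle at nonregular controls for a linear system with multiplicative control noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We maximize the probability that a linear system, whose control is multiplied by a random process, ends in a given Borel set. Smirnov proved a maximum principle for step noise at those optimal controls where the functional is differentiable. We remove this assumption on the control when the law of the noise satisfies a weighted bounded variation condition. For finite-dimensional noise, every optimal control then satisfies the principle, in normal form if the origin is relatively interior to the convex hull of the control set. For infinite-dimensional noise, the normal principle holds if the terminal law is nondegenerate. Under moment conditions it also holds if the target is closed and convex and its interior meets the affine support of that law. In all other cases it holds on a section of the control set. For compact convex targets we give conditions under which the conjugate function is nonzero. One of them, for strictly convex targets and finite-dimensional noise, needs no density.
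\end{abstract}

\section{Introduction}
\label{intro}

This paper deals with the problem
\begin{gather}
\frac{d}{dt}x=A(t)x+\xi(t)B(t)u(t)+f(t),\quad 0\le t\le1,\qquad x(0)=x_0, \label{sys}\\
\varphi(u)=\mathbf{P}\left(x_u(1)\in Q\right)\rightarrow\max_{u\in\mathfrak U}, \label{cost}
\end{gather}
in which a deterministic control $u(t)\in V$ is multiplied by a scalar random process $\xi$.

Smirnov \cite{Sm} studied it for a noise that takes $N$ random values on fixed consecutive intervals. His main result \cite[Theorem 4]{Sm} is a Pontryagin maximum principle for an optimal control at which the problem is \emph{regular}, that is, at which the reduced functional is differentiable. He gives two sufficient conditions for regularity. Both require a differentiable density. The first also requires a nondegenerate terminal law, and the second requires $Q$ to be a ball. Regularity is an assumption about the unknown control, and it can fail at every optimal control. This already happens for Gaussian noise and a square, or for uniform noise and an interval (Examples 1 and 2 below).

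Later necessary conditions for probability functionals were obtained for other dynamics, under restrictions on the target or the law. Pogodaev \cite{Pog} treats nonlinear systems with a random initial state, a $C^1$ density and a compact target with the interior ball property. Van Ackooij, Henrion and Zidani \cite{AHZ} treat linear evolution equations with a terminal event given by one inequality. Van Ackooij, Geiersbach and Zidani \cite{AGZ} allow noise in the control coefficient of a parabolic equation. They assume a finite-dimensional elliptical law, convex constraints, a convex control set and strict feasibility of the mean scenario.

Here regularity is replaced by a condition (H) on the noise alone. It holds for step noise with any log-concave density, continuous or not, and for nondegenerate Gaussian processes. The sets $Q$ and $V$ are arbitrary Borel sets. Our main result, Theorem 4, says the following about \emph{every} optimal control under (H).
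\begin{itemize}
\item For finite-dimensional noise, in particular in the setting of \cite{Sm}, the maximum principle holds. It is normal if $0$ is relatively interior to $\co V$. Without this condition it may be abnormal.
\item For any noise, the normal principle holds with an explicit conjugate function if the terminal law is nondegenerate. If that law is degenerate, the principle holds on a section of $V$.
\item For any noise satisfying moment conditions, the normal principle holds on all of $V$ if $Q$ is closed and convex and its interior meets the affine support of the terminal law. The conjugate function is then a surface integral.
\end{itemize}
Theorem 5 concerns compact convex targets that are missed by the uncontrolled system. For Gaussian noise, for instance, it shows that if the optimal value is positive, then the conjugate function can vanish only when the terminal state is confined to a line. For strictly convex targets and finite-dimensional noise it gives a nontrivial principle under a condition on the support alone.

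Several of the tools are known. Differentiating a probability by moving the perturbation onto the density is the method of \cite[Lemma 2]{Sm} and of \cite{Ur,Ma}. We use it in the language of Skorokhod derivatives of measures \cite{Bo}. Our radial coordinates are related to the spherical-radial decomposition \cite{HHP}, which Wang and Stadler \cite{WS} apply in a finite-dimensional subspace of a Gaussian space. For surface measures of differentiable measures see \cite{BM}.

Sections \ref{state} and \ref{reduc} contain the hypotheses and a deterministic reformulation. Existence is treated briefly in sec.~\ref{exist}. The variations of the functional are computed in sec.~\ref{dif}, and the optimality conditions are proved in sec.~\ref{nec}.

\section{Statement of the problem}
\label{state}

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean product and norm, and a prime for transposition. The $n\times n$ matrix $A$ and the vector $f$ are summable. Fix $\alpha,\beta\in[2,\infty]$ with $1/\alpha+1/\beta=1/2$. The entries of the $n\times m$ matrix $B$ belong to $L_\beta[0,1]$. The noise $\xi$ is a random element of a separable closed subspace $E\subset L_\alpha[0,1]$, and $\mu$ is its law. Elements $r\in E$ are called paths.

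The sets $Q\subset\R^n$ and $V\subset\R^m$ are nonempty and Borel. The class $\mathfrak U$ consists of the deterministic $u\in L_2^m[0,1]$ with values in $V$. The \emph{step noise} of \cite{Sm} is the case where $\alpha=\infty$ and $E\cong\R^N$ consists of the functions that are constant on each of $N$ given intervals $[t_{k-1},t_k)$.

A \emph{test function} on $E$ has the form $\psi(r)=\Psi(l_1(r),\dots,l_k(r))$, where $l_j\in E^*$ and $\Psi\in C^1$ is bounded together with its gradient. Test functions determine finite signed Borel measures on $E$. Let $D$ be the linear space of those $h\in E$ for which there is a finite signed Borel measure $\mu_h$ such that
\begin{equation}
\int\partial_h\psi\,d\mu=-\int\psi\,d\mu_h\ \text{ for all test functions }\psi,\qquad
\int\|r\|\,d|\mu_h|<\infty. \label{ibp}
\end{equation}
Our condition on the noise is
\begin{center}
(H)\qquad $D$ \textit{is dense in} $E$.
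\end{center}

For step noise, (H) means that $\mu$ has a density $\rho$ of bounded variation with $\int|r|\,d|\nabla\rho|<\infty$. This includes every $C^1$ density for which all $\partial(r_k\rho)/\partial r_j$ are summable, which is the condition used in \cite[Theorem 2]{Sm}. It also includes all log-concave densities, such as the uniform density on a box.

A Gaussian process with support $E$ satisfies (H), because $D$ contains its Cameron--Martin space, and $\mu_h\ll\mu$ there \cite{Bo}. By convolution, the same is true for the sum of such a process and any independent random element of $E$ with a finite first moment.

\section{Auxiliary deterministic problem}
\label{reduc}

Let $\Phi$ be the fundamental matrix of (\ref{sys}) with $\Phi(0)=I$, and let $\hat x_0$ be the terminal state for $u=0$. Then $x_u(1)=\hat x_0+Z_u\xi$, where
\[
Z_ur=\int_0^1r(t)K(t)u(t)\,dt,\qquad K(t)=\Phi(1)\Phi^{-1}(t)B(t).
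\]
Thus $Z_u$ belongs to the space $\mathcal L$ of bounded linear operators $E\to\R^n$. Put
\[
\hQ=Q-\hat x_0,\qquad g(Z)=\mu\{r:Zr\in\hQ\},\qquad \mathcal R=\{Z_u:u\in\mathfrak U\}.
\]
Problem (\ref{sys})--(\ref{cost}) amounts to maximizing $g$ over $\mathcal R$.

For a vector function $p=(p^1,\dots,p^n)\in E^n$ and $Z\in\mathcal L$ put $[p,Z]=\sum_j(Zp^j)_j$. The \emph{conjugate function} generated by $p$ is
\[
\theta(t)=\left(\Phi(1)\Phi^{-1}(t)\right)'p(t),\qquad\text{so that}\quad
[p,Z_u]=\int_0^1\langle\theta(t),B(t)u(t)\rangle\,dt.
\]
For step noise $p$ has a constant value $p_k$ on the $k$-th interval. On that interval $\theta$ coincides with the solution of $\dot\theta_k=-A'\theta_k$, $\theta_k(1)=p_k$, as in \cite{Sm}. We say that $u^0$ satisfies the \emph{maximum condition with $p$ on $V(t)$} if
\begin{equation}
\langle\theta(t),B(t)u^0(t)\rangle=\max_{v\in V(t)}\langle\theta(t),B(t)v\rangle\quad\text{for almost all }t. \label{max}
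\end{equation}
Given $u^0\in\mathfrak U$ and a linear subspace $M\subset\R^n$, put
\[
V_M(t)=\{v\in V:K(t)(v-u^0(t))\in M\}.
\]
Let $\mathfrak U_M$ consist of the controls with $u(t)\in V_M(t)$ almost everywhere. For $M=\R^n$ these sets are $V$ and $\mathfrak U$.

We use two classical theorems.
\begin{itemize}
\item \emph{Von Neumann's selection theorem.} Let $X$ be a Polish space with a completed finite Borel measure. A Borel subset of $X\times\R^k$ has a measurable projection to $X$ and admits a measurable selection over that projection.
\item \emph{The minimax theorem} \cite{Fan}. Let $\mathcal K$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal W$ be a convex set. Suppose that $\Lambda(k,W)$ is affine in each variable and continuous in $k$. If $\min_{k\in\mathcal K}\Lambda(k,W)\le0$ for every $W\in\mathcal W$, then some $k\in\mathcal K$ satisfies $\Lambda(k,W)\le0$ for all $W\in\mathcal W$.
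\end{itemize}

\textbf{Lemma 1.} \textit{Every $Z\in\co\{Z_u:u\in\mathfrak U_M\}$ is the pointwise limit on $E$ of a norm-bounded sequence $Z_{u_l}$ with $u_l\in\mathfrak U_M$. If $\dim E<\infty$, then $\mathcal R$ is convex.}

\textbf{Proof.} Let $Z=\sum_jc_jZ_{v_j}$ be a convex combination. Divide $[0,1]$ into $l$ equal intervals, divide each of them in the proportions $c_j$, and let $u_l=v_j$ on the $j$-th parts. The indicator of the union of the $j$-th parts tends to $c_j$ weakly$^*$ in $L_\infty$. Since $rKv_j$ is summable, $Z_{u_l}r\to Zr$ for every $r$. The controls $u_l$ are bounded in $L_2$, so the operators are bounded in norm.

The second assertion follows from Lyapunov's convexity theorem, applied to the nonatomic vector measure $S\mapsto\left(\int_Sr_kK(v_1-v_2)\,dt\right)_k$, where $\{r_k\}$ is a basis of $E$. \eop

\textbf{Lemma 2.} \textit{If $[p,Z_u-Z_{u^0}]\le0$ for all $u\in\mathfrak U_M$, then (\ref{max}) holds with $p$ on $V_M(t)$.}

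\textbf{Proof.} Take Borel versions of all functions of $t$. The pairs $(t,v)$ with $v\in V_M(t)$ and $\langle\theta(t),B(t)(v-u^0(t))\rangle>0$ form a Borel set. If its projection has positive measure, it has a bounded measurable selection over some set of positive measure. Replacing $u^0$ by this selection on that set contradicts the hypothesis. \eop

\section{Existence theorem}
\label{exist}

The next statement combines the argument of \cite[Theorem 1]{Sm} with that of Neustadt \cite{Ne}. It is included for completeness and does not use (H).

\textbf{Theorem 1.} \textit{Let $Q$ be closed and $V$ compact. If $V$ is convex or $\dim E<\infty$, then an optimal control exists.}

\textbf{Proof.} For convex $V$, take a maximizing sequence $u_l$ that converges weakly in $L_2$ to some $u^0\in\mathfrak U$. Then $Z_{u_l}r\to Z_{u^0}r$ for every $r$. Hence $\limsup_l1_{\hQ}(Z_{u_l}r)\le1_{\hQ}(Z_{u^0}r)$, and Fatou's lemma shows that $u^0$ is optimal. If $\dim E<\infty$, then $V$ and $\co V$ produce the same set $\mathcal R$ \cite{Ne,Au}. \eop

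\section{Conditions of differentiability}
\label{dif}

In this section (H) is assumed. Fix $Z^0\in\mathcal L$. Let $L=Z^0E$, let $d=\dim L$, and let $e_1,\dots,e_d$ be an orthonormal basis of $L$. The subspace $Z^0D$ is dense in $L$, hence equal to $L$. We may therefore fix
\[
h_i\in D\ \text{ with }\ Z^0h_i=e_i,\qquad \mu_i=\mu_{h_i},\qquad \bar\mu=\mu+\sum_i|\mu_i|.
\]
If $d=0$, all sums over $i$ are empty.

\textbf{Lemma 3.} \textit{Let $a_1,\dots,a_d$ be continuous affine functions on $E$. Put $Y_s(r)=r+s\sum_ja_j(r)h_j$ and $J_{ji}=\partial_{h_i}a_j$. Suppose that $I+sJ$ has an inverse $(c_{ij}(s))$ for all $s$ in the closed interval between $0$ and $\varepsilon$. Then for every bounded Borel function $\psi$ on $E$}
\begin{equation}
\int\psi\circ Y_\varepsilon\,d\mu-\int\psi\,d\mu=-\int_0^\varepsilon\!\!\int\psi\circ Y_s\,d\kappa_s\,ds, \label{transport}
\end{equation}
\textit{where $\kappa_s=\sum_{i,j}c_{ij}(s)\left(a_j\mu_i+J_{ji}\mu\right)$.}

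\textbf{Proof.} By (\ref{ibp}), both sides are integrals of $\psi$ against finite signed measures. So we may assume that $\psi$ is a test function. The chain rule gives
\[
\frac{d}{ds}\,\psi\circ Y_s=\sum_ja_j\,(\partial_{h_j}\psi)\circ Y_s=\sum_{i,j}c_{ij}(s)\,a_j\,\partial_{h_i}(\psi\circ Y_s).
\]
Take $\chi\in C_c^1(\R^d)$ equal to $1$ near the origin, and put $\chi_l(r)=\chi(a(r)/l)$. Applying (\ref{ibp}) to the test functions $a_j\chi_l\cdot\psi\circ Y_s$, we get
\[
\frac{d}{ds}\int\chi_l\,\psi\circ Y_s\,d\mu
=-\sum_{i,j}c_{ij}(s)\int\psi\circ Y_s\,\left(a_j\chi_l\,d\mu_i+\partial_{h_i}(a_j\chi_l)\,d\mu\right).
\]
The functions $\partial_{h_i}(a_j\chi_l)$ are bounded uniformly in $l$ and tend to $J_{ji}$. Also, $a_j$ is $|\mu_i|$-summable. Integrate in $s$ and let $l\to\infty$. \eop

With constant $a_j$, the lemma shows that translations of the law of $Z^0\xi$ along $L$ are continuous in total variation. This law is therefore absolutely continuous on $L$. In particular, if $Z^0=Z_{u^0}$, then $\hat x_0+L$ is the affine support of the terminal law. We call that law \emph{nondegenerate} when $d=n$.

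We first vary $Z^0$ within the space $\mathcal L_L$ of operators with range in $L$. For $W\in\mathcal L_L$ let $G(W)$ be the matrix with entries $\langle e_i,Wh_j\rangle$, so that $G(Z^0)=I$. Put
\[
\|W\|_*=\sum_i\left(\int|Wr|\,d|\mu_i|+|Wh_i|\right).
\]
Let $\mathcal Q$ be the set of Borel functions $q:E\to[0,1]$ such that the equality $q(r)=1_{\hQ}(Z^0r)$ holds
\begin{itemize}
\item for $\mu$-almost all $r$, and
\item for every $r$ such that $Z^0r$ is not on the boundary of $\hQ\cap L$ relative to $L$.
\end{itemize}
As a subset of $L_\infty(\bar\mu)$, the set $\mathcal Q$ is convex and weakly$^*$ compact. It is also sequentially compact, because $L_1(\bar\mu)$ is separable. For $q\in\mathcal Q$ define $p_q\in E^n$ by the Bochner integrals
\begin{equation}
p_q(t)=-\sum_{i=1}^d\left(\int q(r)\,r(t)\,\mu_i(dr)+g(Z^0)\,h_i(t)\right)e_i. \label{pq}
\end{equation}

\textbf{Theorem 2.} \textit{Let (H) hold and let $Q$ be any Borel set.}

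(a) \textit{Let $Z,\tilde Z\in\mathcal L_L$, and let $G(Z)-I$ and $G(\tilde Z)-I$ have operator norm at most $1/2$. Then for every Borel function $\psi$ on $L$ with $|\psi|\le1$}
\[
\left|\int\left(\psi(\tilde Zr)-\psi(Zr)\right)d\mu\right|\le2\|\tilde Z-Z\|_*.
\]

(b) \textit{Let $W\in\mathcal L_L$. Every sequence $\varepsilon\downarrow0$ has a subsequence along which}
\begin{equation}
\varepsilon^{-1}\left(g(Z^0+\varepsilon W)-g(Z^0)\right)\to[p_q,W]\quad\textit{for some }q\in\mathcal Q. \label{quot}
\end{equation}
\textit{If all $\mu_i\ll\mu$, then $p_q$ does not depend on $q$, and (\ref{quot}) holds as $\varepsilon\downarrow0$.}

\textbf{Proof.} Let $Z,W\in\mathcal L_L$, and suppose that $G(Z+sW)$ is invertible for $0\le s\le\varepsilon$. Put $w_j(r)=\langle e_j,Wr\rangle$ and apply Lemma 3 with $a=G(Z)^{-1}w$. Then $ZY_s=Z+sW$ and $J=G(Z)^{-1}G(W)$. Formula (\ref{transport}) becomes
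\begin{gather}
\int\left(\psi(Zr+\varepsilon Wr)-\psi(Zr)\right)d\mu=-\int_0^\varepsilon\!\!\int\psi(Zr+sWr)\,d\kappa_s\,ds, \label{incr}\\
\kappa_s=\sum_{i,j}\left(G(Z+sW)^{-1}\right)_{ij}\left(w_j\mu_i+w_j(h_i)\mu\right).\notag
\end{gather}
To obtain (a), take $W=\tilde Z-Z$ and $\varepsilon=1$. The inverse matrices have norm at most $2$, so the total variation of $\kappa_s$ is at most $2\|W\|_*$.

For (b) take $Z=Z^0$ and $\psi=1_{\hQ}$. Since $\kappa_s\to\kappa_0$ in total variation, the quotient in (\ref{quot}) equals
\[
-\int q_\varepsilon\,d\kappa_0+o(1),\qquad q_\varepsilon(r)=\frac1\varepsilon\int_0^\varepsilon1_{\hQ}(Z^0r+sWr)\,ds.
\]
Pass to a subsequence along which $q_\varepsilon\to q$ weakly$^*$ in $L_\infty(\bar\mu)$. As $\kappa_0\ll\bar\mu$, the quotient tends to $-\int q\,d\kappa_0$. For $q\in\mathcal Q$ this number is $[p_q,W]$, so it remains to check that $q$ has a version in $\mathcal Q$.

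If $Z^0r$ is not on the relative boundary of $\hQ\cap L$, then $q_\varepsilon(r)=1_{\hQ}(Z^0r)$ for small $\varepsilon$. Next, given $\delta>0$, choose a continuous $\chi:L\to[0,1]$ with $\int|1_{\hQ}-\chi|(Z^0r)\,d\mu<\delta$. Apply (a) to $|1_{\hQ}-\chi|$ and dominated convergence to $\chi$. This gives
\[
\limsup_{s\to0}\int\left|1_{\hQ}(Z^0r+sWr)-1_{\hQ}(Z^0r)\right|d\mu\le2\delta.
\]
Hence $q_\varepsilon\to1_{\hQ}\circ Z^0$ in $L_1(\mu)$, and $q$ has a version in $\mathcal Q$. If all $\mu_i\ll\mu$, then (\ref{pq}) depends only on the $\mu$-equivalence class of $q$, which proves the last assertion. \eop

For step noise with a $C^1$ density and $d=n$, the values of $p_q$ are the gradients found in \cite[Theorem 2]{Sm}.

Bounded variation is close to necessary for Theorem 2. Take step noise with $N=n$ and $Z^0=I$. Suppose that the quotient in (\ref{quot}) is bounded as $\varepsilon\downarrow0$ for every $W$ and every Borel target. By Nikodym's boundedness theorem, the corresponding difference quotients of the image measures are bounded in total variation. Their distributional limits $-\partial(r_k\mu)/\partial r_j$ are therefore finite measures. This is (H) away from the point $r=0$.

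In directions that leave $\mathcal L_L$ the function $g$ may be discontinuous. For convex targets we can treat all directions under the following condition.
\begin{quote}
(C) \textit{The set $Q$ is closed and convex, $L$ meets $\inter\hQ$, and $\int\|r\|\,d\mu<\infty$. If $Q$ is unbounded, then also $\int\|r\|^2\,d|\mu_i|<\infty$ for all $i$.}
\end{quote}
Fix $c\in L\cap\inter\hQ$ and put
\[
\gamma(x)=\inf\{y>0:x-c\in y(\hQ-c)\}.
\]
This function is convex and Lipschitz, with $\hQ=\{\gamma\le1\}$ and $\inter\hQ=\{\gamma<1\}$. For $x\in\partial\hQ$, the subdifferential $\partial\gamma(x)$ consists of the outward normals $\nu$ to $\hQ$ at $x$ that satisfy $\langle\nu,x-c\rangle=1$. Define
\[
F(r)=\gamma(Z^0r),\qquad\Sigma=\{F=1\},\qquad T_yr=r+(y-1)\sum_i\langle e_i,Z^0r-c\rangle h_i.
\]
Thus $\Sigma$ is the set of paths that end on the boundary of the target. For $y,z>0$ we have $T_yT_z=T_{yz}$ and $F(T_yr)=yF(r)$. Put $\zeta(r)=T_{1/F(r)}r$. Then $(F,\zeta)$ is a homeomorphism of $\{F>0\}$ onto $(0,\infty)\times\Sigma$. Finally, let $g^\circ(Z)=\mu\{r:Zr\in\inter\hQ\}$.

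\textbf{Theorem 3.} \textit{Let (H) and (C) hold. Then $g^\circ(Z^0)=g(Z^0)$. The limits}
\begin{align*}
\sigma^+(S)&=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\mu\{1<F\le1+\varepsilon,\ \zeta\in S\},\\
\sigma^-(S)&=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\mu\{1-\varepsilon<F\le1,\ \zeta\in S\}
\end{align*}
\textit{define finite Borel measures on $\Sigma$ with finite first moments. They coincide if all $\mu_i\ll\mu$. In every direction $W\in\mathcal L$, both $g$ and $g^\circ$ have at $Z^0$ the one-sided derivative}
\begin{equation}
-\int_{\{b<0\}}b\,d\sigma^+-\int_{\{b\ge0\}}b\,d\sigma^-,\qquad
b(\zeta)=\max_{\nu\in\partial\gamma(Z^0\zeta)}\langle\nu,W\zeta\rangle. \label{der}
\end{equation}

\textbf{Proof.} \emph{Step 1: radial disintegration.} Apply Lemma 3 with $a_i(r)=\langle e_i,Z^0r-c\rangle$. Then $J=I$, $Y_s=T_{1+s}$ and $\kappa_s=\kappa/(1+s)$, where
\[
\kappa=d\cdot\mu+\sum_ia_i\mu_i.
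\]
Let $\psi$ be the indicator of $\{0<F\le1,\ \zeta\in S\}$, and substitute $y=1/(1+s)$ in (\ref{transport}). For $0<y_1<y_2$ we obtain
\[
\mu\{y_1<F\le y_2,\ \zeta\in S\}=\int_{y_1}^{y_2}\sigma_y(S)\,dy,\qquad
\sigma_y(S)=\frac1y\,\kappa\{0<F\le y,\ \zeta\in S\}.
\]
So in the coordinates $(F,\zeta)$ the restriction of $\mu$ to $\{F>0\}$ is $\sigma_y(d\zeta)\,dy$. In particular $\mu(\Sigma)=0$, whence $g^\circ(Z^0)=g(Z^0)$.

In total variation, $y\mapsto\sigma_y$ is right-continuous and has left limits. It follows that every $\sigma_y$ is nonnegative, that $\sigma^+=\sigma_1$, and that $\sigma^-=\lim_{y\uparrow1}\sigma_y$. The difference $\sigma^+-\sigma^-$ is the restriction of $\kappa$ to $\Sigma$. It vanishes if all $\mu_i\ll\mu$.

\emph{Step 2: a dominating measure.} For $1/2\le y\le2$, the numbers $1+\|T_y\zeta\|$ and $1+\|\zeta\|$ are uniformly comparable. Since $\mu$ has a first moment, so does $\sigma_{y_0}$ for some $y_0\in(1/2,1)$. Put
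\[
\tau(S)=2\sigma_{y_0}(S)+2|\kappa|\{y_0<F\le2,\ \zeta\in S\}.
\]
Then $\sigma_y\le\tau$ for $y_0\le y\le2$, and so $\sigma^\pm\le\tau$. The measure $\tau$ has a finite first moment. For bounded $Q$ this holds because the $a_i$ are bounded on $\{F\le2\}$. For unbounded $Q$ it follows from the second moments in (C).

\emph{Step 3: the derivative.} Let $\Delta_\varepsilon(r)$ be the indicator of $\{\gamma(Z^0r+\varepsilon Wr)\le1\}$ minus the indicator of $\{F\le1\}$. For $g^\circ$ use the strict inequality in the first set; the argument is the same. Below, $C$ denotes constants independent of $\varepsilon$.

If $\Delta_\varepsilon(r)\ne0$, then $|F(r)-1|\le C\varepsilon\|r\|$. The paths with $F\notin[y_0,2]$ therefore contribute to $\int|\Delta_\varepsilon|\,d\mu$ at most $\mu\{C\varepsilon\|r\|\ge1-y_0\}$, which is $o(\varepsilon)$. Setting $y=1+\varepsilon s$, we get
\[
\frac1\varepsilon\int\Delta_\varepsilon\,d\mu
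=\int_{\{s:\,y_0\le1+\varepsilon s\le2\}}\int_\Sigma\Delta_\varepsilon(T_{1+\varepsilon s}\zeta)\,\sigma_{1+\varepsilon s}(d\zeta)\,ds+o(1).
\]
The inner integral is bounded in modulus by $\tau\{C(1+\|\zeta\|)\ge|s|\}$, which is summable in $s$. For fixed $s$ and $\zeta$, with $x=Z^0\zeta$,
\[
(Z^0+\varepsilon W)T_{1+\varepsilon s}\zeta=x+\varepsilon\left(s(x-c)+W\zeta\right)+O(\varepsilon^2).
\]
Since $\langle\nu,x-c\rangle=1$ for all $\nu\in\partial\gamma(x)$, the value of $\gamma$ at this point is $1+\varepsilon(s+b(\zeta))+o(\varepsilon)$.

For all but countably many $s$ we have $\tau\{b=-s\}=0$. For such $s$ the inner integral tends to $\sigma^+\{b<-s\}$ if $s>0$, and to $-\sigma^-\{b>-s\}$ if $s<0$. Dominated convergence in $s$ gives (\ref{der}). \eop

\section{Conditions of optimality}
\label{nec}

From now on $u^0$ is an optimal control, $Z^0=Z_{u^0}$, $L=Z^0E$ and $d=\dim L$. When (H) holds we also use the other notation of sec.~\ref{dif}.

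\textbf{Theorem 4.} \textit{Let (H) hold, let $Q$ and $V$ be Borel sets, and let $u^0$ be any optimal control.}

(a) \textit{For some $q\in\mathcal Q$, condition (\ref{max}) holds with $p=p_q$ on $V_L(t)$. In particular, it holds on all of $V$ if the terminal law is nondegenerate.}

(b) \textit{Let $\dim E<\infty$. Then (\ref{max}) holds on all of $V$ with}
\[
p=\lambda_0p_q+\pi,
\]
\textit{where $\lambda_0\in\{0,1\}$, $q\in\mathcal Q$, and $\pi\in E^n$ takes values in $L^\perp$. If $\lambda_0=0$, then $v\mapsto\langle\theta(t),B(t)v\rangle$ is nonconstant on $V$ for a set of $t$ of positive measure. If $0$ is in the relative interior of $\co V$, then $\lambda_0=1$.}

(c) \textit{Let (C) hold, with $E$ of any dimension. Then (\ref{max}) holds on all of $V$ with}
\begin{equation}
p(t)=-\int_\Sigma\zeta(t)\,\nu(\zeta)\,\sigma(d\zeta),\qquad\sigma=\omega\sigma^++(1-\omega)\sigma^-, \label{surf}
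\end{equation}
\textit{where $\omega:\Sigma\to[0,1]$ and $\nu:\Sigma\to\R^n$ are measurable and $\nu(\zeta)\in\partial\gamma(Z^0\zeta)$ for $\sigma$-almost all $\zeta$.}

\textbf{Proof.} (a) Let $\mathcal W=\co\{Z_u:u\in\mathfrak U_L\}-Z^0$. This is a convex subset of $\mathcal L_L$. Take $W\in\mathcal W$, and take $\varepsilon\in(0,1)$ so small that $\varepsilon G(W)$ has norm less than $1/2$.

By Lemma 1, $Z^0+\varepsilon W$ is the pointwise limit of a bounded sequence $Z_{u_l}\in\mathcal L_L$. Dominated convergence gives $\|Z_{u_l}-Z^0-\varepsilon W\|_*\to0$. Theorem 2(a) applies for large $l$, so
\[
g(Z^0+\varepsilon W)=\lim_lg(Z_{u_l})\le g(Z^0).
\]
By Theorem 2(b), $[p_q,W]\le0$ for some $q\in\mathcal Q$. The function $q\mapsto[p_q,W]$ is affine and weakly$^*$ continuous. The minimax theorem therefore gives one $q$ that serves for all $W\in\mathcal W$. Now apply Lemma 2 with $M=L$.

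(b) The set $\mathcal R$ is convex, so $g(Z^0+\varepsilon W)\le g(Z^0)$ for $W\in\mathcal R-Z^0$ and $0<\varepsilon<1$. Theorem 2(b) and the minimax theorem give $q\in\mathcal Q$ such that
\[
[p_q,W]\le0\quad\text{for all }W\in(\mathcal R-Z^0)\cap\mathcal L_L.
\]
Let $W^\perp$ be the composition of $W$ with the orthogonal projection onto $L^\perp$. The finite-dimensional convex set
\[
\mathcal C=\left\{\left([p_q,W],W^\perp\right):W\in\mathcal R-Z^0\right\}
\]
contains the origin and does not meet the ray $\{(s,0):s>0\}$.

Two nonempty convex sets in a finite-dimensional space with disjoint relative interiors can be separated by a hyperplane that does not contain both of them \cite[Theorem 11.3]{Ro}. Here the hyperplane must pass through the origin. Every linear functional of $W^\perp$ has the form $[\pi,W]$, where $\pi\in E^n$ takes values in $L^\perp$. Hence there are such a $\pi$ and a number $\lambda_0\ge0$ with
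\[
[\lambda_0p_q+\pi,W]\le0\quad\text{for all }W\in\mathcal R-Z^0.
\]
After scaling, $\lambda_0\in\{0,1\}$. Lemma 2 with $M=\R^n$ gives (\ref{max}).

Suppose that $\lambda_0=0$. The hyperplane then contains the ray, so it does not contain $\mathcal C$. Thus $[\pi,Z_u-Z^0]<0$ for some $u\in\mathfrak U$, which proves the assertion about nonconstancy.

Suppose in addition that $0$ is relatively interior to $\co V$. The maximum in (\ref{max}) is then nonnegative, and its integral is $[\pi,Z^0]=0$. So the maximum is zero almost everywhere. A linear function that attains its maximum over $\co V$ at a relatively interior point is constant on $V$. This contradicts the nonconstancy just proved, so $\lambda_0=1$ in this case.

(c) Let $W\in\co\mathcal R-Z^0$ and $0<\varepsilon<1$. Approximate $Z^0+\varepsilon W$ as in Lemma 1. Since $\inter\hQ$ is open, Fatou's lemma gives
\[
g^\circ(Z^0+\varepsilon W)\le\liminf_lg(Z_{u_l})\le g(Z^0)=g^\circ(Z^0).
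\]
Thus the derivative (\ref{der}) is nonpositive.

Put $\tau_0=\sigma^++\sigma^-$ and $\rho^\pm=d\sigma^\pm/d\tau_0$. Let $\Gamma(\zeta)$ be the set of vectors $s\nu$, where $s$ lies between $\rho^-(\zeta)$ and $\rho^+(\zeta)$ and $\nu\in\partial\gamma(Z^0\zeta)$. These sets are compact and uniformly bounded. They are convex, because the scalars $s$ are nonnegative and $\partial\gamma(Z^0\zeta)$ is convex.

Let $\mathcal K$ be the set of measurable fields $\eta$ with $\eta(\zeta)\in\Gamma(\zeta)$ for $\tau_0$-almost all $\zeta$. It is convex, bounded in $L_\infty(\tau_0)$ and closed in $L_2(\tau_0)$. Hence it is weakly$^*$ compact in $L_\infty(\tau_0)$. As $\tau_0$ has a first moment, the bilinear function
\[
\Lambda(\eta,W)=-\int_\Sigma\langle\eta(\zeta),W\zeta\rangle\,\tau_0(d\zeta)
\]
is weakly$^*$ continuous in $\eta$.

For a given $W$, select measurably a vector $\nu(\zeta)$ at which the maximum defining $b(\zeta)$ is attained. Put $\eta=\rho^+\nu$ on $\{b<0\}$ and $\eta=\rho^-\nu$ elsewhere. Then $\Lambda(\eta,W)$ equals (\ref{der}) and is nonpositive. By the minimax theorem, a single $\eta\in\mathcal K$ satisfies $\Lambda(\eta,W)\le0$ for all $W\in\co\mathcal R-Z^0$.

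Write this field as $\eta=s\nu$. The factor $s(\zeta)=\langle\eta(\zeta),Z^0\zeta-c\rangle$ is measurable, and so is $\nu=\eta/s$ on $\{s>0\}$. Moreover $s=\omega\rho^++(1-\omega)\rho^-$ for a measurable $\omega$ with values in $[0,1]$. For the function (\ref{surf}) we then have $[p,W]=\Lambda(\eta,W)$. Lemma 2 with $M=\R^n$ completes the proof. \eop

We call $Q$ \emph{strictly convex} if it is convex, has interior points, and has no segment in its boundary.

\textbf{Corollary.} \textit{Let (H) hold and $\int\|r\|\,d\mu<\infty$. Let $Q$ be compact and strictly convex, with $\hat x_0\notin Q$. If the optimal value is positive, then every optimal control satisfies (\ref{max}) on $V$ with $p$ of the form (\ref{surf}).}

\textbf{Proof.} Here $d\ge1$ and the law of $Z^0\xi$ is absolutely continuous on $L$. So $\hQ\cap L$ contains two distinct points. Their midpoint is interior to $\hQ$, and (C) holds. \eop

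It remains to decide when the conjugate function is nonzero. The following lemma is a radial analogue of the classical fact that a longest chord of a given direction has parallel supporting hyperplanes at its ends \cite{So}.

\textbf{Lemma 4.} \textit{Let $X$ be a compact convex set with interior points in a finite-dimensional space, and let $0\notin X$. Then there is a linear projection $\Pi$ of rank one that maps $X$ onto a segment $[x_-,x_+]\subset X$.}

\textbf{Proof.} Let $\lambda$ be the largest number for which $X\cap\lambda X\ne\emptyset$. It exists because $X$ is compact and $0\notin X$, and $\lambda>1$ because $X$ has interior points. Choose $x_-\in X$ with $x_+=\lambda x_-\in X$.

By maximality of $\lambda$, the interiors of $X$ and $\lambda X$ are disjoint. So some linear functional $l\ne0$ satisfies $\max_Xl\le\lambda\min_Xl$. Then
\[
l(x_+)\le\max_Xl\le\lambda\min_Xl\le\lambda l(x_-)=l(x_+).
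\]
Thus $l$ attains its maximum over $X$ at $x_+$ and its minimum at $x_-$. It is not constant on $X$, so $l(x_-)>0$. Take $\Pi x=l(x)\,x_-/l(x_-)$. \eop

For $X=\hQ$ the lemma gives $g(\Pi Z)\ge g(Z)$ for every $Z$ and every noise. So if the control constraints permit the passage from $Z^0$ to $\Pi Z^0$, there is an optimal control with $d\le1$. Degenerate terminal laws are therefore a natural case for this problem.

Let $E_0=\{r\in\supp\mu:Z^0r\in\hQ\}$ be the set of successful paths. Call $r\in E_0$ \emph{marginal} if it is a limit of points of $\supp\mu\setminus E_0$.

\textbf{Theorem 5.} \textit{Let $Q$ be compact and convex, let $\hat x_0\notin Q$, and let $u^0$ be optimal.}

(a) \textit{Let (H) hold with all $\mu_i\ll\mu$, and let the density of $Z^0\xi$ on $L$ be bounded away from zero on bounded sets. (Both conditions hold for Gaussian noise with support $E$.) If $\varphi(u^0)>0$ and $d\ge2$, then every function $p$ supplied by Theorem 4 is nonzero.}

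(b) \textit{Let $\dim E<\infty$, and let $\mu$ be an arbitrary law, not necessarily satisfying (H). Let $Q$ be strictly convex, and let $x_\pm$ be given by Lemma 4 for $X=\hQ$. If some marginal path $r$ has $Z^0r\notin\{x_-,x_+\}$, then (\ref{max}) holds on $V$ with some $p\ne0$ that satisfies the transversality condition}
\begin{equation}
[p,Z-Z^0]\ge0\quad\textit{for all }Z\in\mathcal L\textit{ with }ZE_0\subset\hQ. \label{trans}
\end{equation}
\textit{Such a path exists, in particular, if $\supp\mu=E$, $d\ge2$ and $L$ meets $\inter\hQ$.}

\textbf{Proof.} (a) The set $X=\hQ\cap L$ has positive volume in $L$, because $\varphi(u^0)>0$. Apply Lemma 4 in $L$ and put $\Pi_s=I+s(\Pi-I)$ for $0<s<1/2$. Then $\Pi_sX\subset X$ and $\det\Pi_s=(1-s)^{d-1}$. The sets $\Pi_s^{-1}X$ contain $X$ and lie in a fixed bounded set, on which the density is at least some $\delta>0$. With $W=(\Pi-I)Z^0\in\mathcal L_L$ we get
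\[
g(Z^0+sW)-g(Z^0)\ge\delta\left((1-s)^{1-d}-1\right)\operatorname{vol}X\ge\delta(d-1)s\operatorname{vol}X.
\]
So the derivative of $g$ in the direction $W$ is positive.

By Theorem 2(b) this derivative is $[p_q,W]$. Since $[\pi,W]=0$, this settles case (a) of Theorem 4, and case (b) with $\lambda_0=1$. If $\lambda_0=0$, then $p\ne0$ by Theorem 4(b) itself. In case (c) we have $\sigma=\sigma^+=\sigma^-$. Hence $[p,W]\ge-\int b\,d\sigma$, and by (\ref{der}) the right side is the same positive derivative.

(b) The set $\mathcal S=\{Z\in\mathcal L:ZE_0\subset\hQ\}$ is convex and contains $Z^0$ and $\Pi Z^0$. Let $r$ be the given marginal path. The point $x=Z^0r$ lies on $\partial\hQ$ and differs from $x_\pm$. By strict convexity $x\notin[x_-,x_+]$, so $\Pi x\ne x$. The operator $Z^1=(Z^0+\Pi Z^0)/2\in\mathcal S$ therefore satisfies $Z^1r\in\inter\hQ$.

Every $Z$ in the relative interior of $\mathcal S$ has the form $\delta Z^1+(1-\delta)Z^2$ with $Z^2\in\mathcal S$ and $0<\delta<1$. Hence $Zr\in\inter\hQ$. Since $r$ is marginal, the open set
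\[
\{\tilde r\in E:Z\tilde r\in\inter\hQ,\ Z^0\tilde r\notin\hQ\}
\]
meets $\supp\mu$ and so has positive measure. This set is disjoint from $E_0$, and $ZE_0\subset\hQ$. Therefore $g(Z)>\mu(E_0)=g(Z^0)$, and $Z\notin\mathcal R$.

Thus the convex set $\mathcal R$ does not meet the relative interior of $\mathcal S$. Separate the two sets by a nonzero functional $[p,\cdot]$. Both contain $Z^0$, so we obtain (\ref{trans}) and $[p,Z_u-Z^0]\le0$ for all $u\in\mathfrak U$. Lemma 2 gives (\ref{max}).

Finally, if $d\ge2$ and $L$ meets $\inter\hQ$, then the boundary of $\hQ\cap L$ relative to $L$ is infinite. If also $\supp\mu=E$, every path that $Z^0$ maps to this boundary is marginal. \eop

As an application, take step noise and constant matrices $A,B$ satisfying Kalman's rank condition. If (\ref{max}) holds on $V$ with $p\ne0$, then on some interval $[t_{k-1},t_k)$ the function $B'\theta(t)$ is analytic and not identically zero. So in both cases of Theorem 5 the optimal control lies on $\partial V$ almost everywhere on at least one of the $N$ intervals.

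We end with three examples. In all of them $A=0$, $B=I$, $f=0$, $x_0=0$, and $\xi$ is a step noise with $N=1$. Thus $x_u(1)=\xi z$, where $z=\int_0^1u\,dt$.

\textbf{Example 1} (no optimal control is regular). Let $n=2$, let $\xi$ be standard normal, and let
\[
Q=\{|x_1-2|+|x_2|\le1\},\qquad V=[-a,a]^2,\quad a>0.
\]
For $|z_1|>2|z_2|$ we have
\[
g(z)=\mathbf P\left(\frac1{|z_1|-|z_2|}\le\xi\le\frac3{|z_1|+|z_2|}\right),
\]
and $g(z)=0$ otherwise. The maximizers are $z=\left(\pm\min\{a,2/\sqrt{\ln3}\},0\right)$, and at both of them $g$ has a corner in $z_2$. So \cite[Theorem 4]{Sm} applies to no optimal control, whereas Theorem 4(c) applies to all of them. For $a=2$ there is an optimal control with values in $\inter V$, which forces $p=0$. Hence the condition $d\ge2$ in Theorem 5(a) cannot be dropped.

\textbf{Example 2} (the weight $q$ can be fractional). Let $n=1$, let $\xi$ be uniform on $[1,3]$, and let $Q=[1,2]$, $V=[0,1]$. Then $g=0$ on $[0,1/3]$, $g(z)=(3-1/z)/2$ on $[1/3,2/3]$, and $g(z)=1/(2z)$ on $[2/3,1]$. The control $u^0\equiv2/3$ is optimal, and $g$ has a corner at $2/3$. Here $h_1=3/2$ and $\mu_1=\frac34(\delta_1-\delta_3)$, so (\ref{pq}) gives
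\[
p_q=\tfrac94\,q(3)-\tfrac98.
\]
Condition (\ref{max}) holds exactly when $q(3)=1/2$.

\textbf{Example 3} (the case $\lambda_0=0$ occurs). Let $n=2$, let $\xi$ be standard normal with density $\rho$, and let $Q=[1,3]\times\{0\}$. Let $V$ be the closed unit disc centred at $(1,1)$. Only $u^0\equiv(1,0)$ gives a positive probability. Here $L=\R\times\{0\}$ and $p_q=(\rho(1)-3\rho(3),0)\ne0$. Condition (\ref{max}) on $V$ forces the first coordinate of $\lambda_0p_q+\pi$ to vanish. Therefore $\lambda_0=0$.

\end{document}
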